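# What Calibration Adds to No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player who best responds to calibrated forecasts has no (swap) regret. In almost every game the two hypotheses allow the same limits, the correlated equilibria. We ask whether they describe the same behavior. For two-person games we show that:

1. in almost every game, a learning rule that avoids dominated strategies is a best response to some calibrated forecast exactly when it has no regret on any long interval of time;
2. in almost every game, such a player can be led to any correlated equilibrium by an opponent who is himself calibrated and knows neither her payoffs nor her rule; and
3. in every game, there is a no-regret rule against which every calibrated opponent is held, outside a set of times of logarithmic density zero, near the convex hull of the Nash equilibria.

So a player who guarantees calibration can exclude no correlated equilibrium, while one who guarantees only no regret can exclude all but the mixtures of Nash equilibria.

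## 1 Introduction

Foster and Vohra (1997) gave two reasons to expect correlated equilibrium (CE) in repeated play. The first concerns beliefs: each player best responds to a calibrated forecast of the other. The second, found in their appendix and postscript, concerns payoffs: no player would have gained by replacing one strategy with another throughout the past. They called this no regret, and it is now known as no internal or no swap regret. They also proved that in almost every game each CE is the limit of some pair of calibrated rules. The two hypotheses therefore cannot be told apart by the limits they allow.

Later work has drawn them closer. Algorithms for either property can be built from algorithms for the other (see Perchet 2014). A forecast that is not calibrated causes regret for some decision maker (Kleinberg et al. 2023). Arunachaleswaran, Collina and Schneider (2024) show that all no-regret rules offer an opponent the same convex hull of attainable outcomes, and conclude that these rules are strategically equivalent.

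We ask a different question. Fix the game and watch one player. Which patterns of play can be explained by calibrated beliefs, and does it matter to the outcome whether hers can?

Theorem 1 answers the first part. The observable content of calibration is the absence of regret on every interval whose length is comparable to the time elapsed. When this condition holds, calibrated beliefs that justify the plays can be produced as the game goes along. The no-regret scheme of Foster and Vohra, applied directly to strategies, violates it.

Theorems 2 and 3 answer the second part. The converse of Foster and Vohra designs both players' rules around the desired CE, and so does its strengthening by Brown, Schneider and Vodrahalli (2023). We show that one of the two calibrated rules can be arbitrary and unknown. The opponent still reaches whichever CE he likes, and is a calibrated learner while doing so. In contrast, we construct a rule whose regret is $O(\sqrt t\log^2t)$ against everyone, and which holds every calibrated opponent to mixtures of Nash equilibria. No rate of calibration is assumed in either result.

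The closest precedent for Theorem 2 is Haghtalab, Podimata and Yang (2023). Their leader faces an agent who is calibrated at a given rate on every interval. He obtains the Stackelberg payoff, at which he is in general not best responding. From them and from Brown et al. we take the idea of holding a mixture fixed until the other side responds to it. Theorem 3 is related to Kakade and Foster (2008) and Foster and Hart (2018), who reach Nash equilibria when all players share one deterministic forecast. We borrow their use of continuous bins and fixed points, but prescribe the rule of only one player.

Section 2 fixes notation. Section 3 contains the three theorems, and Section 4 applies them to the Shapley game.

## 2 Notation and Definitions

Player 1 (he) has a set $X$ of $m\ge2$ strategies, and player 2 (she) has a set $Y$ of $n\ge2$. The payoffs $u_1,u_2$ are scaled to lie in $[0,1]$ and extended bilinearly. We identify pure strategies with unit vectors. Norms and distances are $\ell_1$. The plays in round $t$ are $x_t$ and $y_t$, and
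$$D_t=\frac1t\sum_{s\le t}x_s\otimes y_s$$
is their empirical joint distribution.

A *rule* chooses a play, or a forecast, using past plays and private coins. Plays are public and forecasts are not. Definitions are stated for player 2 and apply equally to player 1. Convergence is in probability unless we say otherwise.

Let $M(y)$ be the set of mixtures over $X$ to which $y$ is a best response, and $U(y)$ the set to which it is the only best response. Call $y$ *dominated* if $M(y)$ is empty. Let $\pi_2$ be the set of distributions $D$ with $D(\cdot\mid y)\in M(y)$ whenever $D(y)>0$. Equivalently,
$$\sum_xD(x,y)\,[u_2(x,y)-u_2(x,z)]\ge0\qquad\text{for all }y,z. \tag{1}$$
The set of CE is $\pi=\pi_1\cap\pi_2$. Let $\nu\subseteq\pi$ be the convex hull of the Nash equilibria $q\otimes p$.

**Definition:** *A game is* generic *if, for both players, every $q\in M(y)$ is a limit of points of $U(y)$ with the same support as $q$.*

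**Lemma 1** *Almost every game is generic.*

**Proof:** For almost every game and every $I\subseteq X$, any $|I|+1$ or fewer of the vectors $u_2(\cdot,z)\in\mathbb R^I$ are affinely independent. Let $q\in M(y)$ have support $I$. The vectors of the best responses to $q$ lie in one hyperplane. So there are at most $|I|$ of them, and they are affinely independent. Hence some $w\in\mathbb R^I$ has inner product 1 with $u_2(\cdot,y)-u_2(\cdot,z)$ for every other best response $z$. For small $\epsilon>0$, the normalization of $q+\epsilon w$ lies in $U(y)$. □

Suppose player 2 makes forecasts $f_t$ of $x_t$. For a finite set $I$ of rounds put
$$\mathrm{Cal}(I)=\sum_q\Big\|\sum_{t\in I:\,f_t=q}(x_t-q)\Big\|,\qquad 
\mathrm{Reg}(I)=\sum_y\max_z\sum_{t\in I:\,y_t=y}[u_2(x_t,z)-u_2(x_t,y)].$$
Both are subadditive over disjoint sets, and $\mathrm{Cal}(I)\le2|I|$. The calibration score of Foster and Vohra is $C_t=\mathrm{Cal}([1,t])/t$.

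**Definition:** *Player 2 is a* calibrated learner *against a given opponent if $C_t\to0$ and $y_t=R(f_t)$ for a fixed best response function $R$.*

Theorem 3 of Foster and Vohra (1997) provides a randomized forecast with $C_t\to0$ against every opponent.

We divide time into *windows* $W_j=\{t:2^j\le t<2^{j+1}\}$ and put
$$r_j=2^{-j}\max\{\mathrm{Reg}(I):I\subseteq W_j\text{ an interval}\}.$$

**Definition:** *Player 2 has* no regret *if $\mathrm{Reg}([1,t])/t\to0$. She has* no interval regret *if $r_j\to0$.*

The second notion is a swap version of the adaptive regret of Hazan and Seshadhri (2009).

Two facts will be used often. First, if bounded variables $\epsilon_j$ tend to zero, in probability or almost surely, then so does $\sum_{j\le J}2^{j-J}\epsilon_j$. We call this *summing over windows*. It shows, for instance, that no interval regret implies no regret.

Second, let $q_t$ and $w_t$ be the distributions of $x_t$ and $y_t$ given the past plays. Let $\xi_j$ be the largest value, over intervals $I\subseteq W_j$, of
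$$2^{-j}\Big\|\sum_{t\in I}(x_t-q_t)\otimes y_t\Big\|\quad\text{and}\quad 2^{-j}\Big\|\sum_{t\in I}x_t\otimes(y_t-w_t)\Big\|.$$
The summands are bounded martingale differences. Azuma's inequality and the Borel–Cantelli lemma give
$$\xi_j=O\big(\sqrt{j2^{-j}}\big)\quad\text{almost surely.} \tag{2}$$

## 3 Calibration and No Regret

We begin by identifying the rules that amount to calibrated learning.

**Theorem 1** *Let the game be generic, and let player 2 use any rule that never plays a dominated strategy. There is a forecasting rule whose unique best responses are exactly her plays, and such that, against any opponent, the following are equivalent:*

*(a) she has no interval regret;*

*(b) this forecast is calibrated;*

*(c) her plays are those of a calibrated learner for some sequence of forecasts, even one chosen with hindsight.*

The proof uses a finite-horizon forecaster. Fix an undominated $y$. Since $U(y)$ is dense in $M(y)$, for each $k\ge1$ there is a set $\Gamma_k\subseteq U(y)$ of size $O(k^m)$ that comes within $1/k$ of every point of $M(y)$. The next lemma is Hart's minimax argument (Hart 2022), applied to this set.

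**Lemma 2** *There is a randomized rule for forecasting outcomes $o_i\in\Gamma_k$ by points $f_i\in\Gamma_k$ such that, for every fixed sequence of length $l\le2^k$,*
$$\mathbb E\sum_q\Big\|\sum_{i\le l:\,f_i=q}(o_i-q)\Big\|\le\frac lk+\sqrt{m|\Gamma_k|2^k}.$$

**Proof:** Consider the finite zero-sum game in which one side picks a sequence, including its length, and the other picks a deterministic forecasting rule. The payoff is the error minus $l/k$.

Fix a distribution over sequences. Let $\bar o_i\in M(y)$ be the mean of $o_i$ given the earlier outcomes and $l\ge i$, and forecast a point of $\Gamma_k$ nearest to it. This rounding costs at most $l/k$. For each $q$, the sum of $o_i-\bar o_i$ over the $l_q$ indices with $f_i=q$ has orthogonal increments. Its expected norm is therefore at most $\sqrt{m\,\mathbb El_q}$. Sum over $q$ by Cauchy–Schwarz, and apply the minimax theorem. □

**Proof of Theorem 1:** Clearly (b) implies (c).

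Assume (c). For any forecast $q$ and strategy $z$, the vector $u_2(\cdot,z)-u_2(\cdot,R(q))$ has entries in $[-1,1]$ and a nonpositive inner product with $q$. Hence, for $I=(s,t]$,
$$\mathrm{Reg}(I)\le\mathrm{Cal}(I)\le sC_s+tC_t.$$
The quantity $tC_t$ changes by at most 2 per round. So its maximum over $t<2^{j+1}$ is determined, to within $\epsilon2^j$, by its values at $O(1/\epsilon)$ fixed times. It follows that $r_j\to0$. This implication holds in every game, and it also holds with almost sure convergence on both sides.

It remains to construct the forecast and to show that (a) implies (b). Player 2 first draws $y_t$ privately from her given rule. She then obtains a forecast from a procedure that attends only to the rounds in which that strategy is drawn.

Here is the procedure for $y$. In window $j\ge1$ it starts at level $k=j$. At level $k$ it cuts the $y$-rounds into consecutive blocks of $2^{j-k}$. A fresh copy of the rule in Lemma 2 supplies one forecast for each block. A completed block *passes* if its average of $x_t$ is within $2/k$ of $\Gamma_k$, and a nearest point is then reported to the rule as the outcome. Otherwise the block *fails* and the level drops by one. At level 1 every block passes. In round 1, any point of $U(y)$ is used.

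All these forecasts lie in $U(y)$, so best responding to them reproduces the given plays. The blocks, levels and outcomes depend only on the plays, which are independent of the coins used in Lemma 2. We may therefore condition on the plays.

Consider any initial part of window $j$, and suppose the level stays at least $K$. Let $l_k$ blocks pass at level $k$, so that $\sum_k2^{j-k}l_k\le2^j$. Each level has at most one failed or unfinished block. The expected value of $\mathrm{Cal}$ on these $y$-rounds is at most
$$\sum_{k=K}^j2^{j-k}\Big(\frac{3l_k}{k}+\sqrt{m|\Gamma_k|2^k}+2\Big)\le2^j\Big(\frac3K+\sum_{k\ge K}\big(\sqrt{m|\Gamma_k|2^{-k}}+2^{1-k}\big)\Big).$$
The last bracket tends to zero as $K$ grows.

Now fix $K$. A block that fails at level $K$ has an average more than $1/K$ away from $M(y)$. By compactness, some strategy beats $y$ against this average by at least a constant $\gamma_K>0$. The block consists of the $y$-rounds of an interval, so $r_j\ge\gamma_K2^{-K}$. Under (a) the probability of this tends to zero.

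Thus the expected value of $\mathrm{Cal}$ on an initial part of $W_j$ is $o(2^j)$, uniformly in the part. Summing over windows gives $\mathbb EC_t\to0$. □

No regret alone is not enough. Consider matching pennies, with player 2 choosing the column.

| | h | t |
|---|---|---|
| H | 0\1 | 1\0 |
| T | 1\0 | 0\1 |

Let player 1 play H in round 1 and in the first half of each later window, and T in the second half. Then H is always in the majority, and playing h forever leaves player 2 without regret. The flow conservation scheme of Foster and Vohra, applied to her two strategies and started from equal weights, does exactly this from round 2 on. But $r_j=1/2$ for all $j\ge1$, so no calibrated forecast explains her play. She is spending a surplus earned earlier, which a calibrated learner cannot do.

What can an opponent make of this restriction? He can choose the equilibrium.

**Theorem 2** *Let the game be generic, and let $A$ be a closed convex set of distributions that meets $\pi$. Player 1 has a forecasting rule, depending only on $A$ and $u_1$, with the following property. Whenever player 2 is a calibrated learner against it, player 1 is also a calibrated learner, and*
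$$\mathrm{dist}(D_t,A\cap\pi)\to0.$$
*If her score tends to zero almost surely, both conclusions hold almost surely.*

Taking $A=\{D\}$ gives convergence to any chosen CE. Taking $A=\{D:u_1(D)\ge v\}$ shows that he can secure any payoff $v$ that some CE gives him, without knowing which CE that is.

**Proof:** Let $X^+$ be his undominated strategies. A *plan of level $k$* is a distribution $P$ on $X^+\times Y$ whose entries are multiples of $1/k^2$ and which lies within $3/k$ of $A\cap\pi_1$. There are at most $(k^2+1)^{mn}$ such plans.

In window $j$, a *lesson* with this plan lasts $L=2^{j-k}$ rounds. It has one block of consecutive rounds for each $y$ with $P(y)>0$, of length within 1 of $P(y)L$. In that block player 1 draws his plays independently from $P(\cdot\mid y)$. The lesson *passes* if its empirical joint distribution is within $2/k$ of $P$.

In window $j\ge1$ he lists the plans of level $j$, then those of level $j-1$, and so on. He starts with the first plan, repeats it after each pass, and moves to the next after a failure. Plans of level 1 exist and always pass. A lesson unfinished at the end of the window is abandoned. In round 1 he uses any forecast with a unique best response.

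These plays are generated by forecasts as follows. For each plan $P$ of level $k$, fix $P'\in A\cap\pi_1$ within $3/k$ of it. For each $x\in X^+$ choose $p^x\in U(x)$, within $1/k$ of $P'(\cdot\mid x)$ if $P'(x)>0$. When he draws $x$, he forecasts $p^x$.

A passed lesson has an empirical distribution $\hat P$ within $5/k$ of $P'$. His calibration error on it is therefore
$$L\sum_x\|\hat P(x,\cdot)-\hat P(x)p^x\|\le L\Big(2\|\hat P-P'\|+\frac1k\Big)\le\frac{11L}{k}. \tag{3}$$

Call a plan *strict* if $P(\cdot\mid y)\in U(y)$ whenever $P(y)>0$. We claim that every large level has a strict plan. Let $Y^+$ be the set of best responses to mixtures over $X^+$. By genericity, each $y\in Y^+$ has a mixture $q^y\in U(y)$ supported in $X^+$. The average $\hat D$ of the distributions $q^y\otimes y$ satisfies (1) with slack at least some $\gamma\in(0,1]$, for all $y\in Y^+$ and $z\ne y$.

Any $D\in A\cap\pi$ is supported in $X^+\times Y^+$, and $(1-1/K)D+\hat D/K$ satisfies the same constraints with slack at least $\gamma/K$. Rounding it to a distribution on $X^+\times Y^+$ with denominator $K^2$ moves it by at most $mn/K^2$. For $K>mn/\gamma$ the result is a strict plan of level $K$.

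Fix such a $K$. Over the finitely many strict distributions with denominator $K^2$, let $\beta_K>0$ be the least margin by which a strategy $y$ beats the others against $P(\cdot\mid y)$. In a lesson with a strict plan, let $I$ be the block for $y$ and put $q=P(\cdot\mid y)$. Then
$$\beta_K\,\#\{t\in I:y_t\ne y\}\le\sum_{t\in I}[u_2(q,y)-u_2(q,y_t)]\le2^j(r_j+\xi_j).$$
Consequently the empirical distribution of the lesson is within $c_K(r_j+\xi_j+2^{-j})$ of $P$, where $c_K$ depends only on $K$ and the game. By (2) and the first part of the proof of Theorem 1, this bound tends to zero. When it is at most $2/K$ and $j\ge K$, no strict plan of level $K$ can fail. The level then stays at least $K$ throughout window $j$.

In that event, consider any initial part of the window. Each plan contributes at most one failed or unfinished lesson. Together these occupy at most
$$2^j\sum_{k\ge K}(k^2+1)^{mn}2^{-k}$$
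rounds. Every other lesson has an empirical distribution within $5/K$ of $A\cap\pi_1$, and satisfies (3).

Since $K$ can be arbitrarily large, summing over windows shows that player 1 is calibrated and that $D_t$ approaches the convex set $A\cap\pi_1$. It also approaches $\pi_2$, because player 2 has no regret. By compactness it approaches the intersection. Each step is valid in either mode of convergence. □

The estimates do not depend on $A$, so the target may change from one window to the next. This determines everything that can be the limit set against a given forecaster. Forecasts that are almost surely calibrated against every opponent exist (Mannor and Stoltz 2010).

**Corollary** *In a generic game, let player 2 best respond to any such forecast.*

*(i) A set can be made the almost sure set of limit points of $D_t$, by an opponent who is almost surely a calibrated learner, if and only if it is a nonempty, closed, connected subset of $\pi$.*

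*(ii) For every $D\in\pi$ and $\epsilon>0$, player 1 has a forecast that is calibrated against every opponent and that, against her, gives $D_t\to D$ with probability at least $1-\epsilon$.*

**Proof:** (i) Limit points lie in $\pi$ because neither player has regret. They form a connected set because $\|D_{t+1}-D_t\|\to0$. Conversely, a nonempty compact connected set is the set of limit points of a sequence $D^{(j)}$ of its elements whose successive differences tend to zero: run finer and finer chains through finer and finer nets. Use $A=\{D^{(j)}\}$ in window $j$. Then $\max_{t\in W_j}\|D_t-D^{(j)}\|\to0$ almost surely.

(ii) Under the rule of Theorem 2, his score tends to zero almost surely. By Egorov's theorem there are constants $\epsilon_t\to0$ that bound it for all $t$ with probability at least $1-\epsilon$. At the first violation, let him switch permanently to the forecast of Foster and Vohra. □

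Thus no way of guaranteeing calibration can rule out even one CE. Can a player do better if she asks only for no regret? She can.

**Theorem 3** *In every game, player 2 has a rule such that:*

*(i) against every opponent, $\mathrm{Reg}([1,t])=O(\sqrt t\log^2t)$ almost surely; and*

*(ii) whenever player 1 is a calibrated learner against it,*
$$\frac1{\log T}\sum_{t\le T}\frac{\mathrm{dist}(D_t,\nu)}{t}\to0.$$

*If his score tends to zero almost surely, (ii) holds almost surely.*

**Proof:** See the appendix.

By Theorem 2, in a generic game with $\pi\ne\nu$, no rule that guarantees calibration has property (ii).

The rule saves the surplus it earns when the opponent's behavior swings, and uses the savings to ignore later swings. Apart from a small tilt, its mixture changes only a bounded number of times in a typical window. On that time scale it is the calibrated opponent who must respond to her.

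## 4 The Shapley Game

Foster and Vohra use Shapley's game to exhibit a CE that is not a mixture of Nash equilibria.

| | 1 | 2 | 3 |
|---|---|---|---|
| 1 | 1\0 | 0\1 | 0\0 |
| 2 | 0\0 | 1\0 | 0\1 |
| 3 | 0\1 | 0\0 | 1\0 |

Each player's best responses are those to the opponent's most likely strategies, so the game is generic. Its only Nash equilibrium is uniform and pays each player $1/3$. Equal weight on the six cells where someone wins is a CE, and pays each player $1/2$.

Suppose player 2 best responds to a forecast that is calibrated against everyone. By Theorem 2, a calibrated player 1 can bring about the six-cell CE, whichever forecast she uses. If she uses the rule of Theorem 3, no calibrated player 1 can. Play then approaches the Nash equilibrium in logarithmic density. Here she gains from being calibrated.

She can also lose. Subtract 2 from her payoffs in the first row, which changes no best response. Equal weight on the six cells together with $(1,3)$ is a CE with payoffs $(3/7,-3/7)$, while the Nash payoffs are now $(1/3,-1/3)$. A calibrated player 1 can lead her to the first pair if she guarantees calibration. The rule of Theorem 3 holds him to the second.

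## Postscript

Our results are consistent with the equivalence theorem of Arunachaleswaran, Collina and Schneider (2024), because that theorem takes a convex hull. Every CE is an average of distributions $q\otimes y$ with $q\in M(y)$, and each of these can be approached in a separate run. Theorems 2 and 3 concern whether a calibrated opponent can sustain the average within one run. On that question no-regret rules differ.

Three limits of the results should be noted. The forecast of Theorem 1 is shown to be calibrated in probability, not almost surely. Theorem 3 says nothing about the exceptional times, and its rule uses Brouwer fixed points and knowledge of the set $\nu$. Finally, we have treated only two players.

Lemma 4 below may be of separate use. If a mixture may change only $K$ times in $T$ rounds, regret of order $T/\sqrt K$ is unavoidable (Chen et al. 2020). The lemma shows that once an arbitrarily small tilt is allowed, $O(\log T)$ changes are compatible with swap regret $O(\sqrt T\log T)$.

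## Appendix

We prove Theorem 3. The construction uses the following result twice, once as a model and once as a subroutine.

**No-regret lemma** (Foster and Vohra 1997, Lemma 1). *Given $n$ options with losses $L_t^b\in[0,1]$, one can choose probability vectors $\lambda_t$, depending on past losses, so that $\sum_{t\le L}\lambda_t(b)(L_t^b-L_t^{b'})\le\sqrt{2nL}$ for all $b$, $b'$ and $L$.*

Their weights balance flows proportional to regrets. Ours will balance flows inversely proportional to reserves, which goes with a logarithmic potential. Logarithmic barriers are used for swap regret in a different way by Anagnostides et al. (2022).

Call numbers $F_{yz}\ge0$ a *circulation* if $\sum_zF_{yz}=\sum_zF_{zy}$ for every $y$. For $v\in\mathbb R^Y$ put
$$h_y(v)=\sum_zF_{yz}(v_y-v_z),\qquad|v|_F=\sum_{y,z}F_{yz}|v_y-v_z|.$$

**Lemma 3** *For a circulation, $\sum_yh_y(v)=0$ and $|v|_F\le2n^2\max_yh_y(v)$.*

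**Proof:** The first claim is flow conservation. Let $\alpha<\beta$ be consecutive values taken by $v$. Put $Z=\{y:v_y\ge\beta\}$ and $\phi=(v-\alpha)^+$. Subtracting $\sum_yh_y(\phi)=0$ gives
$$\sum_{y\in Z}h_y(v)=\sum_{y\in Z,\,z}F_{yz}(\alpha-v_z+\phi_z)+\sum_{y\notin Z,\,z}F_{yz}\phi_z\ \ge\ (\beta-\alpha)\sum_{y\notin Z,\,z\in Z}F_{yz}.$$
The flow into $Z$ equals the flow out of it. So the right side, summed over the fewer than $n$ pairs $(\alpha,\beta)$, equals $|v|_F/2$. The left side is at most $n\max_yh_y(v)$. □

For an integer $k\ge1$, choose a set $G$ of $O(k^n)$ mixtures over $Y$ and continuous functions $\omega_a\ge0$, $a\in G$, that sum to one, with $\omega_a(p)>0$ only if $\|p-a\|\le1/k$. Write $v_t=u_2(x_t,\cdot)$.

**Lemma 4 (The slow rule)** *There are constants $B_k$, bounded by a polynomial in $k$, with the following property. For each $k$ there is a rule, which can be started at any window $j_0$, that divides each window into intervals called* phases. *It keeps a* base *mixture $p_t$ that is constant on each phase, and plays a mixture $w_t$ with $\|w_t-p_t\|\le1/k$. Whatever player 1 does, for all $J\ge j_0$ and $T\in W_J$:*

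*(a) windows $j_0,\dots,J$ contain at most $B_k(J+1)$ phases;*

*(b)* $\displaystyle\sum_{a,y,z}\Big[\sum_{t=2^{j_0}}^T\omega_a(p_t)\,w_t(y)\,(v_t(z)-v_t(y))\Big]^+\le B_k(J+1)2^{J/2}.$

**Proof:** Set
$$\theta=\frac1k,\qquad\rho=\frac\theta{32n^2},\qquad\kappa=\frac{\theta\rho}{8n^2},\qquad c_j=64n^5k\,2^{j/2}.$$
The rule keeps a *reserve* $s^a_{yz}$ for each $a\in G$ and $y\ne z$. Let $Q$ be the number of reserves. Each starts at $c_{j_0}$, and in round $t$ it receives
$$\omega_a(p_t)\,w_t(y)\,(v_t(y)-v_t(z)).$$
A phase in window $j$ runs as follows, with $c=c_j$.

- Every reserve below $c$ is *topped up* to $c$. In the formulas for this phase, $s^a_{yz}$ denotes the value just after this step.

- The base $p$ is chosen so that $F_{yz}=p_y\sum_a\omega_a(p)/s^a_{yz}$ is a circulation, with $F_{yy}=0$. Such a $p$ exists by Brouwer's theorem. Indeed $\sum_zF_{yz}\le np_y/c\le p_y$, so adding inflow minus outflow to each $p_y$ maps the simplex continuously into itself.

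- For each $b\in Y$ define the tilted mixture
$$p^b_y=p_y\big(1+\theta(1_{y=b}-p_b)\big).$$
A fresh copy of the no-regret lemma chooses weights $\lambda_t$ on the tilts, using the losses $\frac12-\frac c{2n}h_b(v_t)\in[0,1]$. The rule plays $w_t=\sum_b\lambda_t(b)p^b$, which is within $\theta$ of $p$.

- Let $V^b=\sum_t\lambda_t(b)v_t$, summed over the phase so far, and let $H=\sum_b|V^b|_F$. The phase ends as soon as $H\ge\rho$ or the window ends.

One round raises $H$ by at most $n/c\le\rho$, so $H\le2\rho$ throughout. The relative change in a reserve since the start of the phase is
$$d^a_{yz}=\frac{\omega_a(p)}{s^a_{yz}}\sum_bp^b_y\,(V^b_y-V^b_z).$$
Using $p^b_y\le2p_y$ and $\sum_yh_y=0$, we obtain
$$\sum_{a,y,z}|d^a_{yz}|\le2H\le\frac12,\qquad\sum_{a,y,z}d^a_{yz}=\theta\sum_bh_b(V^b). \tag{4}$$
In particular, the reserves always stay positive.

Let the phase have length $L$. The no-regret lemma and Lemma 3 give
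$$h_b(V^b)\ge\max_{b'}h_{b'}(V^b)-\frac{2n\sqrt{2nL}}c\ge\frac{|V^b|_F}{2n^2}-\frac{2n\sqrt{2nL}}c.$$
Let $\Phi$ be the sum of the logarithms of the reserves. We have $\log(1+d)\ge d-d^2$ for $|d|\le1/2$, and $4H^2\le8\rho H=\theta H/(4n^2)$. By (4), the change in $\Phi$ during the phase, not counting the top-up, is at least
$$\frac{\theta H}{2n^2}-4H^2-\frac{2\theta n^2\sqrt{2nL}}c\ \ge\ \frac{\theta H}{4n^2}-\kappa-\frac{512n^9L}{c^2}\ \ge\ \frac{\theta H}{4n^2}-\kappa-\frac L{2^{j+1}}.$$
The first step also uses the inequality $2\alpha\le\kappa+\alpha^2/\kappa$.

In every phase except possibly the last of a window, $\theta H/(4n^2)\ge2\kappa$. So if window $j$ has $\ell_j$ phases, together they raise $\Phi$ by at least
$$\kappa(\ell_j-2)-\tfrac12\ \ge\ \kappa\ell_j-1.$$

At the end of window $J$, each reserve is at most $c_J+2^{J+1}\le2^{J+1}c_{j_0}$. Thus $\Phi$ has risen by at most $Q(J+1)$ in all. If $\tau\ge0$ is the part of the rise due to top-ups, then
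$$\kappa\sum_{j=j_0}^J\ell_j+\tau\le(Q+1)(J+1). \tag{5}$$
This bounds the number of phases.

A top-up from $s$ to $c$ adds $c-s\le c\log(c/s)$, so all top-ups together add at most $c_J\tau$. Since the reserves are positive, each term in (b) is at most the initial value of its reserve plus that reserve's top-ups. The sum in (b) is therefore at most $c_J(Q+\tau)$. By (5), both claims hold with
$$B_k=\max\{(Q+1)/\kappa,\ 64n^5k(2Q+1)\}.\qquad\square$$

From now on $r_j$ refers to player 1. For a run of the slow rule, put
$$\zeta_j=r_j+\xi_j,\qquad\sigma_j=\min\{2,\ell_j\zeta_j\},\qquad e_J=2\sum_{j=j_0}^J2^{j-J}\sigma_j+2B_k(J+1)2^{-J/2}.$$

**Lemma 5** *There are numbers $\eta_k\downarrow0$, depending only on the game and with $\eta_1\ge2$, such that the following holds. If $J\ge j_0+k$ and $e_J\le1/k$, then $\mathrm{dist}(D_T,\nu)\le\eta_k$ for all $T\in W_J$.*

**Proof:** Let $S=[2^{j_0},T]$, so that $|S|\ge2^{J-1}$. Define weights $\mu_a$, summing to one, and mixtures $q_a$ by
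$$\mu_aq_a=\frac1{|S|}\sum_{t\in S}\omega_a(p_t)\,x_t.$$
We compare $D_T$ with $\sum_a\mu_a\,q_a\otimes a$. Discarding the rounds before $S$ moves $D_T$ by at most $2^{1-k}\le1/k$. Replacing $y_t$ by $w_t$ costs at most $e_J$, since $\xi_j\le\sigma_j$. Replacing $w_t$ by $a$ costs at most $2/k$. Hence
$$\Big\|D_T-\sum_a\mu_a\,q_a\otimes a\Big\|\le\frac4k. \tag{6}$$

Next we show that the pairs $(q_a,a)$ are on average nearly Nash equilibria. Let
$$g_1(q,p)=\max_xu_1(x,p)-u_1(q,p),\qquad g_2(q,p)=\max_yu_2(q,y)-u_2(q,p).$$
Lemma 4(b), with $w_t$ again replaced by $a$, gives
$$\sum_a\mu_a\,g_2(q_a,a)\le\frac2k+2B_k(J+1)2^{-J/2}.$$

For player 1, let $I$ be the part of a phase of window $j$ that lies in $S$. Let $p$ be its base and $x^*$ a best response to $p$. Then
$$\sum_{t\in I}[u_1(x^*,y_t)-u_1(x_t,y_t)]\le2^jr_j.$$
Replacing $y_t$ by $w_t$ and then by $p$ gives $\sum_{t\in I}g_1(x_t,p)\le2^j\zeta_j+|I|/k$. Since also $g_1\le1$, the total over $W_j\cap S$ is at most $2^j\sigma_j+|W_j\cap S|/k$. The function $g_1$ is affine in its first argument and 1-Lipschitz in its second. Therefore
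$$\sum_a\mu_a\,g_1(q_a,a)\le\frac2k+2\sum_{j=j_0}^J2^{j-J}\sigma_j.$$
With $g=g_1+g_2$, the two bounds give $\sum_a\mu_a\,g(q_a,a)\le4/k+e_J\le5/k$.

The function $g$ is continuous and nonnegative, and vanishes only at Nash equilibria. By compactness, for each $\delta>0$ there is a $\Lambda_\delta\ge0$ such that $\mathrm{dist}(q\otimes p,\nu)\le\delta+\Lambda_\delta\,g(q,p)$ for all $q,p$. Distance to $\nu$ is convex. So by (6) we may take
$$\eta_k=\frac4k+\inf_{\delta>0}\Big(\delta+\frac{5\Lambda_\delta}k\Big).\qquad\square$$

**Proof of Theorem 3:** The parameter $k$ must grow, but no faster than the opponent's unknown rate of calibration allows. We use descending levels once more, now counting windows instead of rounds.

Call window $J$ *$k$-good* if $\mathrm{dist}(D_T,\nu)\le\eta_k$ for all $T\in W_J$. For $i\ge1$, *epoch $i$* consists of the windows $2^i\le j<2^{i+1}$. In this epoch a *trial of level $k$* is a fresh run of the slow rule with parameter $k$, lasting $2^{i-k}$ windows. It *passes* if at most a fraction $1/k$ of its windows are not $k$-good.

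Player 2 starts the epoch at level $i$. She keeps the level after a pass and lowers it by one after a failure. Trials of level 1 always pass. An unfinished trial is abandoned at the end of the epoch. Her play in windows 0 and 1 is arbitrary.

For (i), let $t\in W_J$. Every trial so far has $k\le\log_2J$, and the trials end in different windows. By Lemma 4(b), her regret computed with $w_s$ in place of $y_s$ is at most
$$O(1)+\max_{k\le\log_2J}B_k\sum_{j\le J}(j+1)2^{j/2}=O(J^22^{J/2}).$$
By (2), her realized regret differs from this by $O(\sqrt{J2^J})$ almost surely.

For (ii), fix $K$. Player 1 is a calibrated learner, so $r_j\to0$ by the first part of the proof of Theorem 1. The $\zeta_j$ are bounded, so their average $\bar\zeta_i$ over epoch $i$ also tends to zero.

Consider any trial of level $K$ in epoch $i$. By Lemma 4(a) it has at most $B_K2^{i+1}$ phases. Since $\sigma_j\le\sqrt{2\ell_j\zeta_j}$, Cauchy–Schwarz gives, with sums over the windows of the trial,
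$$\sum_Je_J\le4\sum_j\sigma_j+o(1)\le8\cdot2^i\sqrt{B_K\bar\zeta_i}+o(1),$$
where the $o(1)$ term is deterministic. By Lemma 5, at most $K+K\sum_Je_J$ windows of the trial are not $K$-good. This is less than $2^{i-K}/K$ when $i$ is large and $\bar\zeta_i$ is small. So with probability tending to one, no trial of level $K$ in epoch $i$ fails.

In that event the level stays at least $K$. Each level has at most one failed or unfinished trial, and these take up at most a fraction $2^{1-K}$ of the epoch. Hence all but a fraction $1/K+2^{1-K}$ of its windows are $K$-good.

Put $\delta_j=\max_{t\in W_j}\mathrm{dist}(D_t,\nu)$. As $K$ is arbitrary, the average of $\delta_j$ over epoch $i$ tends to zero. The epochs double in length, so $J^{-1}\sum_{j\le J}\delta_j\to0$. Finally $\sum_{t\in W_j}1/t\le1$, which gives (ii). If his score tends to zero almost surely, then so does $\bar\zeta_i$, and the argument holds path by path. □
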